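\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumerate,times}
\usepackage[margin=2cm]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Var{Var}

\begin{document}

\title{Sharp deficiency bounds for designs of the Wilcoxon-Mann-Whitney-test\\ at all effect sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best allocation of subjects to two groups depends on distributions that are unknown when a study is planned. We determine, to first order in the sample size, how much any fixed allocation can lose for the exact one-sided Wilcoxon-Mann-Whitney-test. The bound is sharp and holds uniformly over all pairs of continuous distributions, whatever the effect size, all levels $\alpha\le0.1$ and all powers $1-\beta\ge0.8$. In particular, if $\alpha\le\beta$ and the best design needs $N^*$ subjects, equal groups need at most $1.1N^*+K$, where $K$ is an absolute constant that we do not evaluate. We also show that this robustness characterizes the test among linear rank tests with a continuous integrable score function. For every other such test and every allocation, there are distributions under which the power tends to zero, although it tends to one for an arbitrarily close allocation.
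\end{abstract}

\section{Introduction}

Anyone who compares two independent groups has to divide the subjects between them before the distributions are known. For the t-test with heterogeneous variances this can be costly. The best group sizes are roughly proportional to the standard deviations \citep{dette}, so equal groups may need almost twice as many subjects as necessary. \citet{buerkner} argued that the test of \citet{wilcoxon} and \citet{mann}, abbreviated as $T_U$, is far more forgiving. Using normal approximations, they proved that equal groups are optimal for symmetric shift alternatives, and they found only small losses in many other examples. They left open whether some pair of distributions makes the loss large.

Later work has also relied on normal approximations. \citet{happ} located the allocation that minimizes an approximate sample size formula, and characterized when it is balanced. \citet{phai} bounded, for ordinal data, the error caused by planning with the null variance. Such formulae describe small effects. If the effect stays bounded away from zero, large samples are needed only when an error probability is exponentially small, and there the normal approximation is not justified. \citet{azriel} made this point for binary responses. They derived optimal allocations from large deviations and observed numerically that these are often nearly balanced. For $T_U$, we know of no sharp bound on the loss that covers all effect sizes.

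We use the following notation. The samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent and come from continuous distributions $F$ and $G$. The pair $(m,n)$ is the design, $N=m+n$ is its size, and $\omega=m/N$. We test $F=G$ against $\Pr(X>Y)>1/2$ at level $\alpha$, and call a design \emph{adequate} if its exact power is at least $1-\beta$. Unless stated otherwise,
\begin{equation}\label{range}
0<\alpha\le0.1,\qquad 0<\beta\le0.2 .
\end{equation}
Let $N^*$ be the smallest size of an adequate design. The design that attains it may depend on $F,G,\alpha$ and $\beta$. A design \emph{has allocation} $\gamma\in(0,1)$ if $|m-\gamma N|\le1$. Let $N(\gamma)$ be the smallest size from which on all designs with allocation $\gamma$ are adequate. Both numbers may be infinite. The \emph{deficiency} of $\gamma$ is $N(\gamma)/N^*-1$.

With $z_p$ the $p$-quantile of the standard normal distribution, put
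\begin{equation}\label{D}
r=\frac{z_{1-\beta}}{z_{1-\alpha}},\qquad
\varphi_r(\omega)=\frac{(1+r\sqrt{3\omega})^2}{\omega(1-\omega)},\qquad
D_r(\gamma)=\frac{\varphi_r(\max\{\gamma,1-\gamma\})}{\varphi_r(\omega_r)}-1 .
\end{equation}
Here $\omega_r\in(0,1/2)$ minimizes $\varphi_r$; it is the root of $2\omega+\sqrt3\,r\,\omega^{3/2}=1$. Our main result, Theorem~\ref{main}, is that for every $\varepsilon>0$,
\[
N(\gamma)\le(1+D_r(\gamma)+\varepsilon)N^*+K(\gamma,\varepsilon)
\]
for all continuous $F,G$ and all $\alpha,\beta$ in (\ref{range}), and that $D_r(\gamma)$ cannot be lowered. The value $D_r$ can be guessed from the formula of \citet{happ}, by inserting the extreme variance components that they point out (see also \citealp{birnbaum}). The substance of the theorem is that no effect size, level or power leads to anything worse. Theorem~\ref{unique} shows that no other linear rank test with a continuous integrable score function admits any finite bound of this kind.

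\section{Wilcoxon-Mann-Whitney-test}

Let $U_{mn}$ be the number of pairs with $X_i>Y_j$, and define
\[
W_{mn}=\frac{2U_{mn}}{mn}-1,\qquad
w_{mn}=\min\{x:\Pr\nolimits_0(W_{mn}>x)\le\alpha\},\qquad
t_{mn}=\sup\{x:\Pr(W_{mn}\le x)\le\beta\},
\]
where $\Pr_0$ refers to $F=G$. The test $T_U$ rejects if $W_{mn}>w_{mn}$. Adequacy implies $t_{mn}\ge w_{mn}$ and follows from $t_{mn}>w_{mn}$. Replacing $(X,Y)$ by $(-Y,-X)$ exchanges the groups without changing the statistic; we call this \emph{reflection}. Further, put
\[
A=\log\tfrac1\alpha,\qquad B=\log\tfrac1\beta,\qquad \mu=\E W_{mn},\qquad
\sigma_{mn}^2=\frac{\sigma_1^2}{m}+\frac{\sigma_2^2}{n},
\]
where $\sigma_1^2=4\Var G(X)\le1$ and $\sigma_2^2=4\Var F(Y)\le1$. In the range (\ref{range}), $z_{1-\alpha}\asymp\sqrt A$ and $z_{1-\beta}\asymp\sqrt B$. The next three lemmas are proved in Appendix A.

\begin{lemma}\label{quant}
Let $k=\min\{m,n\}$.
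\begin{enumerate}[(i)]
\item With absolute constants in the error terms,
\[
t_{mn}=\mu-z_{1-\beta}\sigma_{mn}+O\Big(\frac{B+\log k}{k}\Big),\qquad
w_{mn}=z_{1-\alpha}\sqrt{\frac{N}{3mn}}+O\Big(\frac{A+\log k}{k}\Big).
\]
\item We have $w_{mn}\ge0.51/\sqrt k$. If $(m,n)$ is adequate, then $\mu\ge w_{mn}/51$ and $A\le\log\binom Nm$.
\end{enumerate}
\end{lemma}

Given either sample, $W_{mn}$ is a mean of independent copies of a variable $V$ with values in $[-1,1]$. For any such $V$, write $\bar V_k$ for the mean of $k$ copies and
\[
I(x)=\sup_{\theta\ge0}\{-\theta x-\log\E e^{-\theta V}\}.
\]

\begin{lemma}\label{tails}
\begin{enumerate}[(i)]
\item For all $V$, all real $x$ and all positive integers $j\le k$,
\[
\Pr(\bar V_k\le x)\le e^{-kI(x)}\le4k^{3/2}\Pr(\bar V_j<x+17/k).
\]
In particular, if $\varepsilon>0$ and $k'\ge(1+\varepsilon)k$, then
\begin{equation}\label{grow}
\Pr(\bar V_{k'}<x-17/k)\le\big(4k^{3/2}\Pr(\bar V_j<x)\big)^{1+\varepsilon}.
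\end{equation}
\item Let $0<\varepsilon\le1\le C$, and suppose that for all $V$,
\[
\Pr(\bar V_{n'}<x_1)\le\big(C\Pr(\bar V_n<x_0)\big)^{1+\varepsilon}+\beta^{1+\varepsilon},\qquad
\Pr(\bar V_{m'}<x_2)\le\big(C\Pr(\bar V_m<x_1)\big)^{1+\varepsilon}.
\]
Then $\Pr(W_{mn}<x_0)\le\beta$ implies $\Pr(W_{m'n'}<x_2)\le8C^3\beta^{1+\varepsilon^2/4}$.
\end{enumerate}
\end{lemma}

To obtain uniform statements we consider sequences in which $F,G,\alpha,\beta$ and the designs all vary, and we suppress the index.

\begin{lemma}\label{mono}
Fix $\eta>0$, and consider a sequence with $M\to\infty$ and $A=o(M)$. Suppose that $(m,n)$ is adequate, $m'\ge m+\eta M$, $n'\ge n+\eta M$ and $m'+n'\le M$. Then $(m',n')$ is eventually adequate.
\end{lemma}

The difficult case is that of a group that shrinks. For $r>0$ and $\omega\in(0,1)$, put
\[
u=r\sqrt{3\omega},\qquad d=\frac{1-2\omega}{\omega}>-1,\qquad \nu_r(\omega)=\frac{(u-d)_+}{1+u}\in[0,1).
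\]
Differentiation gives $(1-\omega)(\log\varphi_r)'=(u-d)/(1+u)$. The price of moving from $\omega$ to $\gamma\ge\omega$ will be the factor
\begin{equation}\label{kappa}
\kappa_r(\omega,\gamma)=\exp\int_\omega^\gamma\frac{\nu_r(y)}{1-y}\,dy
=\frac{\varphi_r(\max\{\gamma,\omega_r\})}{\varphi_r(\max\{\omega,\omega_r\})}\ \ge\ \frac{\varphi_r(\gamma)}{\varphi_r(\omega)}.
\end{equation}
This factor is nondecreasing in $r$. It extends continuously to $(r,\omega)\in[0,\infty]\times[0,\gamma]$, with $\kappa_0=1$ and $\kappa_\infty=(1-\omega)/(1-\gamma)$. For fixed $\gamma$, it is Lipschitz in $\omega$ uniformly in $r$.

\subsection{Comparison of designs for large effects}

Let $\ell(x)=\log(\sinh x/x)$ and $L(x)=\ell'(x)=\coth x-1/x$, and let $\xi_1,\xi_2$ be independent and uniform on $(0,1)$. For real $m,n,A>0$, define
\begin{equation}\label{S}
S(m,n,A)=\inf_{c>0}\Big\{\frac gc+\E L\big(c\omega\xi_1+c(1-\omega)\xi_2\big)\Big\},\qquad g=A\Big(\frac1m+\frac1n\Big).
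\end{equation}
This is the critical value on the scale of large deviations, whose null theory is classical \citep{woodworth}. Its counterpart under the alternative is
\[
Q(y)=\sup_{\theta>0}\frac{-y-\log\E e^{-\theta V}}{\theta},\qquad y>0 .
\]
The function $Q$ is convex and nonincreasing with values in $[-1,1]$, and $Q(y)>x$ if and only if $I(x)>y$. Write $H(\omega)=-\omega\log\omega-(1-\omega)\log(1-\omega)$.

\begin{lemma}\label{slopes}
\begin{enumerate}[(i)]
\item We have $0<S(m,n,A)\le S(k,k,A)\le1$ for $k=2mn/N$. Moreover, $S(m,n,A)<1$ if and only if $A<NH(\omega)$. In that range the minimizer $c$ in (\ref{S}) is unique, and $S$ is smooth and strictly increasing in $A$.
\item If $M\to\infty$ and $(m,n,A)/M\to(\bar m,\bar n,\bar A)\in(0,\infty)^3$, then $w_{mn}\to S(\bar m,\bar n,\bar A)$.
\item Let $\omega\le1/2$ and $A<NH(\omega)$, and put $s=S(m,n,A)$ and $P=g/c$. There is an $R\in(0,P]$ such that, in the coordinates $(N,\omega)$,
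\begin{equation}\label{null}
N\frac{\partial S}{\partial N}=-P,\qquad (1-\omega)\frac{\partial S}{\partial\omega}=-Rd,\qquad
\frac{6R^2}{cP}+sRd\ge1-s^2 .
\end{equation}
\item If $Q$ is differentiable at $y$ and $Q(y)\ge s\ge0$, then $q=-yQ'(y)$ satisfies
\begin{equation}\label{alt}
\frac{2q^2}{y}+sq\le1-s^2 .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix B. Inequality (\ref{null}) bounds from below how fast the critical value falls as the design becomes more balanced. Inequality (\ref{alt}) bounds from above how fast the alternative quantile falls as one group shrinks. The two inequalities have the same form, which allows us to compare these speeds at every effect size.

\begin{theorem}\label{expo}
Let $m,n,A,B>0$ be real, $\gamma\in(0,1)$, $\omega_0=m/N\le\min\{\gamma,1/2\}$ and $S(m,n,A)<x<1$. Let $(m',n')=(\gamma N',(1-\gamma)N')$ with $N'\ge\kappa_{\sqrt{B/A}}(\omega_0,\gamma)N$, and put $x_1=S(m',n',A)$. Then $x_1\le x$, and for every $V$ with values in $[-1,1]$,
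\[
n'I(x_1)\ge\min\{B,nI(x)\}.
\]
\end{theorem}

\begin{proof}
For the last inequality we may assume $I(x)>0$. Fix $0<B'<\min\{B,nI(x)\}$, and form $u$, $\nu$ and $\kappa$ with $r=\sqrt{B'/A}$. For $\omega\in[\omega_0,\gamma]$, consider the real design $(m(\omega),n(\omega))$ with proportion $\omega$ and size $N(\omega)=\kappa(\omega_0,\omega)N$. Put
\[
s(\omega)=\begin{cases}S(m(\omega),n(\omega),A),&\omega\le1/2,\\ S(k(\omega),k(\omega),A),&\omega\ge1/2,\end{cases}
\qquad k(\omega)=2\omega(1-\omega)N(\omega).
\]
Up to $1/2$, $N(\omega)H(\omega)$ increases. Beyond $1/2$ we have $(1-\omega)(\log k)'=\nu+d=u(1+d)/(1+u)>0$. Hence the path stays in the smooth range of Lemma~\ref{slopes}(i), and
\[
(1-\omega)s'=-P\nu-Rd .
\]
For $\omega>1/2$, the quantities $c$ and $P$ belong to the design $(k(\omega),k(\omega))$, and we set $R=P$.

Let $y=B'/n(\omega)$ and $\Delta(\omega)=Q(y)-s(\omega)$. On both parts of the path, $cP=A/(\omega n(\omega))$, so that $y=u^2cP/3$. Also, $(1-\omega)(\log y)'=1-\nu>0$. Thus $\Delta$ is Lipschitz, and outside a countable set,
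\begin{equation}\label{Delta}
(1-\omega)\Delta'=(P+q)\nu-(q-Rd).
\end{equation}

We claim that (\ref{Delta}) is nonnegative wherever $\Delta\ge0$. This is clear if $q\le Rd$, so let $q>Rd$. For $\omega\le1/2$, (\ref{alt}) and (\ref{null}) give
\[
\frac{2q^2}{y}\le1-s^2-sRd\le\frac{6R^2}{cP}.
\]
For $\omega>1/2$, we apply (\ref{null}) to the balanced design $(k(\omega),k(\omega))$ and obtain $2q^2/y\le1-s^2\le6P/c$. In both cases $q\le uR$. Since $R\le P$ and $d>-1$,
\[
\frac{q-Rd}{P+q}\le\frac{q-Rd}{R+q}\le\frac{u-d}{1+u}\le\nu ,
\]
which proves the claim.

The choice of $B'$ gives $Q(B'/n)>x$, so $\Delta(\omega_0)>0$. Therefore $\Delta(\gamma)>0$. Since $N'\ge N(\gamma)$, Lemma~\ref{slopes}(i) yields
\[
Q(B'/n')\ge Q(B'/n(\gamma))>s(\gamma)\ge x_1,
\]
that is, $n'I(x_1)>B'$. Now let $B'$ increase to its upper limit.

Finally, take $V$ equal to a constant $v\in(x,1)$. Then $I(x)=\infty$, hence $I(x_1)>0$, hence $x_1<v$. Thus $x_1\le x$.
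\end{proof}

\subsection{Optimal design and deficiency of $T_U$ for general alternatives}

We return to integer designs and exact error probabilities, with $r$ as in (\ref{D}).

\begin{theorem}\label{move}
For every $\gamma\in(0,1)$ and $\varepsilon>0$ there is a constant $K$ with the following property, for all continuous $F,G$ and all $\alpha,\beta$ in (\ref{range}). If $(m,n)$ is adequate and $\omega\le\min\{\gamma,1/2\}$, then every design with allocation $\gamma$ and size
\[
M\ge(1+\varepsilon)\kappa_r(\omega,\gamma)N+K
\]
is adequate.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of adequate designs $(m,n)$ and inadequate designs $(m',n')$, the latter with allocation $\gamma$ and size $M\to\infty$, such that $M\ge(1+\varepsilon)\kappa N$. Here $\kappa=\kappa_r(\omega,\gamma)$. We pass to subsequences freely.

Suppose first that $m/M\to0$. Then $A\le\log\binom Mm=o(M)$. Add $j=\lceil\eta M\rceil$ subjects to the first group and $\lceil j/\min\{\gamma,1/2\}\rceil$ to the second. This preserves $\omega\le\min\{\gamma,1/2\}$ and changes $\kappa N$ by $O(\eta M)$, by the Lipschitz property of $\kappa$. For small fixed $\eta$, the new design satisfies $M\ge(1+\varepsilon/2)\kappa N$ and is eventually adequate by Lemma~\ref{mono}.

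We may therefore assume that, for a fixed $\lambda\in(1,2]$,
\[
M\ge\lambda^4\kappa N,\qquad (m,n,A)/M\to(\bar m,\bar n,\bar A),\qquad \bar n\ge\bar m>0,\qquad r\to\bar r\in[0,\infty].
\]
With $\bar N=\bar m+\bar n$, Lemma~\ref{quant}(ii) gives $\bar A\le\bar NH(\bar m/\bar N)$. In each of three cases we show that $(m',n')$ is eventually adequate, which is a contradiction.

\emph{Case 1: $\bar A=0$ and $\bar r=\infty$.} Here $\kappa\sim(1-\omega)/(1-\gamma)$, so $1-\gamma\ge\lambda^4\bar n$. Also $\gamma\ge\lambda^4\gamma\bar N\ge\lambda^4\bar m$. Both groups grow by a positive fraction of $M$, and Lemma~\ref{mono} applies.

\emph{Case 2: $\bar A=0$ and $\bar r<\infty$.} Put $\Gamma(m,n)=z_{1-\alpha}\sqrt{N/(3mn)}+z_{1-\beta}\sigma_{mn}$. The real design $(m_1,n_1)=\kappa N(\gamma,1-\gamma)$ has $m_1\ge m$ and $n_1\le n$. By the triangle inequality and $\sigma_2\le1$, we have $\sigma_{m_1n_1}\le\sigma_{mn}+n_1^{-1/2}-n^{-1/2}$. Hence, by (\ref{kappa}),
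\[
\Gamma(m_1,n_1)-\Gamma(m,n)\le z_{1-\alpha}\bigg(\sqrt{\frac{\varphi_r(\gamma)}{3\kappa N}}-\sqrt{\frac{\varphi_r(\omega)}{3N}}\bigg)\le0 .
\]
By homogeneity, $\Gamma(m',n')\le(\lambda^{-2}+o(1))\Gamma(m,n)$. Since $B=O(A)$, the errors in Lemma~\ref{quant}(i) are $O((A+\log M)/M)=o(\Gamma(m,n))$ for both designs. Adequacy of $(m,n)$ gives $\mu\ge(1-o(1))\Gamma(m,n)$, and so
\[
t_{m'n'}-w_{m'n'}\ge(1-\lambda^{-2}-o(1))\,\Gamma(m,n)>0 .
\]

\emph{Case 3: $\bar A>0$.} By Lemma~\ref{slopes}(i), we can fix $x$ with $S(\bar m,\bar n,\bar A/\lambda)<x<S(\bar m,\bar n,\bar A)$. We have $\sqrt{B/(M\bar A)}\to\bar r$, because $z_{1-p}^2\sim2\log(1/p)$ as $p\to0$. Since $\kappa$ is continuous, Theorem~\ref{expo} eventually applies to $(\bar m,\bar n,\bar A/\lambda,B/(\lambda M))$ with $N'=\lambda^{-3}$. It gives $x_1=S(\gamma,1-\gamma,\lambda^2\bar A)\le x$ and
\[
(1-\gamma)MI(x_1)\ge\min\{\lambda^2B,\lambda^3\bar nMI(x)\}.
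\]
Thus eventually $n'I(x_1)\ge\lambda\min\{B,nI(x)\}$ for all $V$. By Lemma~\ref{slopes}(i) and (ii),
\begin{equation}\label{gap}
\lim w_{m'n'}<x_1\le x<\lim w_{mn}.
\end{equation}

If $B<M^{1/8}$, then $t_{mn}$ and $t_{m'n'}$ both equal $\mu+o(1)$ by Lemma~\ref{quant}(i). Hence $t_{m'n'}\ge w_{mn}-o(1)>w_{m'n'}$.

If $B\ge M^{1/8}$, put $C=4M^{3/2}$. Lemma~\ref{tails}(i) and (\ref{gap}) give, for all $V$,
\[
\Pr(\bar V_{n'}<x_1)\le e^{-\lambda nI(x)}+\beta^\lambda\le\big(C\Pr(\bar V_n<w_{mn})\big)^\lambda+\beta^\lambda .
\]
Eventually $m'\ge\lambda m$, so (\ref{grow}) provides the second hypothesis of Lemma~\ref{tails}(ii), with $x_2=x_1-17/m>w_{m'n'}$. Therefore
\[
\Pr(W_{m'n'}\le w_{m'n'})\le8C^3e^{-(\lambda-1)^2B/4}\beta\le\beta
\]
for large $M$.
\end{proof}

\begin{theorem}\label{main}
For every $\gamma\in(0,1)$ and $\varepsilon>0$ there is a constant $K=K(\gamma,\varepsilon)$ such that
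\[
N(\gamma)\le(1+D_r(\gamma)+\varepsilon)N^*+K
\]
for all continuous $F,G$ and all $\alpha,\beta$ in (\ref{range}). Conversely, for all such $\gamma,\alpha,\beta$ there is a sequence of continuous pairs $(F,G)$ with $N^*\to\infty$ and $N(\gamma)/N^*\to1+D_r(\gamma)$.
\end{theorem}

\begin{proof}
Let $N^*<\infty$. After reflection if necessary, an optimal design has $\omega\le1/2$. Theorem~\ref{move} yields an adequate design $(k,k)$ with
\[
2k\le(1+\varepsilon')\frac{\varphi_r(1/2)}{\varphi_r(\omega_r)}N^*+K',
\]
where $K'$ depends only on $\varepsilon'>0$. This design is adequate both for the original pair and for its reflection, so we may assume $\gamma\ge1/2$. A second application of Theorem~\ref{move}, starting from $(k,k)$, costs the factor $(1+\varepsilon')\varphi_r(\gamma)/\varphi_r(1/2)$ and another constant. Since $1+D_r(\gamma)=\kappa_r(0,\gamma)\le1/(1-\gamma)$, the bound follows for small $\varepsilon'$.

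For the converse, let again $\gamma\ge1/2$. Let $F$ be uniform on $(0,1)$. Let $G$ spread mass $(1+\mu)/2$ uniformly on $(-1,0)$ and the rest uniformly on $(1,2)$, with $\mu\downarrow0$. Then $\sigma_1=0$ and $\sigma_2\to1$. By Lemma~\ref{quant}(ii), both group sizes of an adequate design tend to infinity. For all designs with this property, Lemma~\ref{quant}(i) gives
\[
t_{mn}-w_{mn}=\mu-(1+o(1))\,z_{1-\alpha}\sqrt{\varphi_r(\omega)/(3N)}.
\]
Hence $N^*\sim z_{1-\alpha}^2\varphi_r(\omega_r)/(3\mu^2)$ and $N(\gamma)\sim z_{1-\alpha}^2\varphi_r(\gamma)/(3\mu^2)$.
\end{proof}

As $\varphi_r$ is strictly increasing on $[1/2,1)$, equal groups uniquely minimize the worst-case deficiency $D_r$. For $r\to0$, $D_r(\gamma)$ tends to $1/(4\gamma(1-\gamma))-1$, the approximate deficiency that \citet{buerkner} found for symmetric shifts. Table~\ref{tab} lists some common cases.

If $\alpha\le\beta$, then $r\le1$ and $\omega_r\ge\omega_1=1/3$. Since $1+D_1(1/2)=(5+2\sqrt6)/9<1.1$, we obtain
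\[
N(1/2)\le1.1\,N^*+K
\]
with an absolute constant $K$. In the same range, $\kappa_r(\omega,1/3)=1$. By Theorem~\ref{move}, any adequate design more unbalanced than $2:1$ can then be replaced by a $2:1$ design of size $N+o(N)$, uniformly in $F,G,\alpha$ and $\beta$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$&$\beta$&$\omega_r$&$D_r(1/2)$&$D_r(2/3)$\\
\midrule
0.025&0.2&0.404&3.4\%&29.1\%\\
0.05&0.2&0.391&4.3\%&31.8\%\\
0.025&0.1&0.372&6.0\%&36.2\%\\
0.05&0.1&0.356&7.5\%&39.9\%\\
\multicolumn{2}{c}{$\alpha=\beta$}&0.333&10.0\%&45.7\%\\
\bottomrule
\end{tabular}
\caption{Worst-case deficiency, as $N^*\to\infty$, of the allocations $1:1$ and $2:1$ for the one-sided test.}\label{tab}
\end{table}

Some restriction such as (\ref{range}) is necessary. Suppose that $(1-\alpha)(1-\beta)<1/2$, and choose positive $\alpha'<\alpha$ and $\beta'<\beta$ with the same property. Let $G$ be uniform on $(0,1)$, and let $F$ put mass $\beta'$ below zero and the rest very close to $1-\alpha'$. Then $(1,n)$ is adequate for large $n$. However, $\Pr(X>Y)<1/2$, so $N(\gamma)=\infty$ for every $\gamma$.

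\subsection{Design of other linear rank tests}

Let $J$ be continuous and integrable on $(0,1)$, and let $a_N(i)$ be scores with $\int_0^1|a_N(\lceil Nx\rceil)-J(x)|\,dx\to0$. The test $T_J$ rejects if the mean score of the first sample exceeds its exact critical value. An increasing affine $J$ corresponds to $T_U$. The normal scores test and the Savage (uncensored log-rank) test are further examples.

It is classical that the limit of the mean score involves the allocation \citep{chernoff}, and \citet{brunner} discuss the paradoxes that such dependence causes with more than two groups. The next theorem shows that, with two groups, only affine score functions avoid a reversal.

\begin{theorem}\label{unique}
Let $J$ be continuous, integrable and not affine, and let $\gamma\in(0,1)$. There are $\gamma'$ arbitrarily close to $\gamma$ and continuous $F,G$ such that, at every fixed level in $(0,1)$, the power of $T_J$ tends to $0$ under allocation $\gamma$ and to $1$ under allocation $\gamma'$. In particular, $N^*<\infty=N(\gamma)$ for $T_J$.
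\end{theorem}

\begin{proof}
Let $\psi$ be continuous and piecewise linear with compact support in $(0,1)$ and $|\psi'|<1$. On $[0,1]$, put $F(x)=x-(1-\gamma)\psi(x)$ and $G(x)=x+\gamma\psi(x)$. Under allocation $\gamma-t$, the pooled distribution function is $x+t\psi(x)$, and the mean score converges in probability to
\[
\int J(x+t\psi(x))\,dF(x)=\int_0^1J+(1-\gamma+t)E_t(\psi),\qquad
E_t(\psi)=-\int_0^1J(x+t\psi(x))\psi'(x)\,dx .
\]
For uniformly continuous $J$ and $a_N(i)=J(i/(N+1))$, this follows from the Glivenko-Cantelli theorem. The general case follows by $L^1$ approximation, since each rank occurs once. Taking $\psi=0$ shows that the critical value tends to $\int J$. It therefore suffices to find $\psi$ and arbitrarily small $t$ with $E_0(\psi)<0<E_t(\psi)$. Suppose instead that, for some $t_0>0$,
\begin{equation}\label{sign}
E_0(\psi)<0\quad\Longrightarrow\quad E_t(\psi)\le0\ \text{ for all }|t|\le t_0 .
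\end{equation}

Let $\Psi$ be a primitive of $J$, and denote divided differences by square brackets. For the tent $\tau_i(x)=(\delta_i-|x-x_i|)_+$ and $|\theta|<1$, direct integration gives $tE_t(\theta\tau_i)=f_i(t\theta)$ and $E_0(\theta\tau_i)=e_i\theta$, where
\[
f_i(y)=2y\,\delta_i^2\,\Psi[x_i-\delta_i,\;x_i+y\delta_i,\;x_i+\delta_i],\qquad e_i=f_i'(0).
\]
Fix any $x_0\in(0,1)$. Since $J$ is continuous and not constant, it is nonconstant on each of two disjoint closed intervals that avoid $x_0$. Hence there are tents $\tau_0,\tau_1,\tau_2$ with disjoint supports in $(0,1)$, the first centred at $x_0$, such that $e_1e_2\ne0$. The functional $E_t$ is additive over disjoint supports.

Let $\psi=\sum\theta_i\tau_i$ with $|\theta_i|<1$ and $\sum e_i\theta_i=0$. Perturbing $\theta_1$ in (\ref{sign}) gives $E_t(\psi)\le0$ for $|t|\le t_0$. The same holds for $-\psi$, and $E_{-t}(-\psi)=-E_t(\psi)$, so $E_t(\psi)=0$. Thus, for small $y_i$,
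\[
e_0y_0+e_1y_1+e_2y_2=0\quad\Longrightarrow\quad f_0(y_0)+f_1(y_1)+f_2(y_2)=0 .
\]
With $f(y)=-f_2(-y/e_2)$, this reads $f_0(y_0)+f_1(y_1)=f(e_0y_0+e_1y_1)$. In particular, $f_i(y)=f(e_iy)$ for $i=0,1$. If $e_0=0$, then $f_0$ vanishes near zero. Otherwise $f$ is continuous and additive near zero, hence linear there.

In both cases $f_0$ is linear near zero. So $\Psi$ is a polynomial of degree at most two near $x_0$. As $x_0$ was arbitrary, $J$ is affine, which is a contradiction.
\end{proof}

\section{Conclusion}

For continuous distributions and error rates in (\ref{range}), Theorem~\ref{main} answers the question of \citet{buerkner} to first order in the sample size. At one-sided level $0.05$ and power $0.8$, the worst-case deficiency of equal groups is about $4.3\%$. Whenever $\alpha\le\beta$, it stays below $10\%$, however large the effect and however small the error probabilities. The condition on $\beta$ matters, since $D_r(1/2)\to1$ as $r\to\infty$. By Theorem~\ref{unique}, the robustness comes from the linearity of the Wilcoxon scores and is not shared by distribution-free tests in general.

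Our proof does not provide a numerical value of the additive constant, so exact power calculations remain advisable for small studies. Two-sided tests and tests with a correction for ties are not covered.

\section*{Appendix}

\subsection*{A: Proofs of Lemmas \ref{quant}, \ref{tails} and \ref{mono}}

The null generating function of $U_{mn}$ is a normalized Gaussian binomial coefficient, that is,
\begin{equation}\label{cgf}
\log\E_0e^{\theta mnW_{mn}}=\sum_{i=1}^m\{\ell((n+i)\theta)-\ell(i\theta)\}.
\end{equation}
The null distribution is symmetric and, by Sylvester's theorem, unimodal \citep{stanley}. Its fourth cumulant is negative because $\ell(x)=x^2/6-x^4/180+\cdots$.

\begin{proof}[Proof of Lemma \ref{quant}]
$(i)$ We use two published results. For martingale differences and $p\ge2$, one has $\|\sum\zeta_i\|_p^2\le(p-1)\sum\|\zeta_i\|_p^2$ \citep{rio}. Next, let $\Sigma$ be a sum of independent centred variables bounded by $\tau$, and let $\Sigma'$ be centred normal with the same variance. Then
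\[
\Pr(\Sigma\le x)\le\Pr(\Sigma'\le x+y)+c_1e^{-y/(c_2\tau)}\qquad(y>0),
\]
with absolute constants $c_1,c_2$, and likewise with $\Sigma$ and $\Sigma'$ exchanged \citep{zaitsev}.

The Hoeffding decomposition is $W_{mn}=\mu+\Sigma+\Omega$. Here $\Sigma$ is as above, with $\tau=2/k$ and variance $\sigma_{mn}^2$. The term $\Omega$ is the average over all pairs of a degenerate kernel bounded by $4$. Applying the martingale inequality in each index gives $\|\Omega\|_p\le4p/k$, so $\Pr(|\Omega|>4ep/k)\le e^{-p}$. Take $p=B+\log k+c_3$ with a large absolute constant $c_3$. For some $y=O(p/k)$ and all $x$,
\[
\Pr(\mu+\Sigma'\le x-y)-\frac{\beta}{2k}\le\Pr(W_{mn}\le x)\le\Pr(\mu+\Sigma'\le x+y)+\frac{\beta}{2k}.
\]
Mills' ratio is bounded on $[0,\infty)$, so the standard normal quantiles at $\beta(1\pm1/(2k))$ are $-z_{1-\beta}+O(1/k)$. This proves the first formula. The second follows by the symmetry of the null distribution, for which $\mu=0$ and $\sigma_1^2=\sigma_2^2=1/3$.

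$(ii)$ Let $m\le n$. If $m=1$, then $U_{mn}$ is uniform under $F=G$, and $w_{mn}=1-2\lfloor\alpha(n+1)\rfloor/n\ge7/9$.

For $m\ge2$, add an independent uniform variable on $(-1/2,1/2)$ to $U_{mn}$ and standardize. Under $F=G$, the result $Z$ has a symmetric unimodal density and $\E Z^4\le3$. By Khinchine's representation, $|Z|$ is distributed as $\xi_1\sqrt\zeta$, with $\zeta\ge0$ independent of $\xi_1$, $\E\zeta=3$ and $\E\zeta^2\le15$. For $1\le y\le12$,
\[
(y+\sqrt y)(12-y)\le(1+5y/4)(12-y)<52 .
\]
Consequently,
\[
\Pr(|Z|>1)=\E(1-\zeta^{-1/2})_+\ge\frac{\E(\zeta-1)(12-\zeta)}{52}\ge\frac{12}{52}>2\alpha .
\]
Since $\Var_0U_{mn}=mn(N+1)/12$, we get $w_{mn}\ge\sqrt{(N+1)/(3mn)}-1/(mn)$. With $y=(m+1)/n\le3/2$, this yields
\[
\sqrt m\,w_{mn}\ge\sqrt{\frac{1+y}{3}}-\frac{y}{(m+1)\sqrt m}\ge\frac{1+y/3}{\sqrt3}-\frac{y}{3\sqrt2}>0.51 .
\]

We have $\Var W_{mn}\le1/m$ \citep{dantzig}. If the power is at least $4/5$, Cantelli's inequality gives $\mu\ge w_{mn}-1/(2\sqrt m)\ge w_{mn}/51$. Finally, a nonempty rejection region has null probability at least $1/\binom Nm$.
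\end{proof}

\begin{proof}[Proof of Lemma \ref{tails}]
$(i)$ The first inequality is Chernoff's bound. For the second, we note that every $V$ satisfies
\begin{equation}\label{local}
\Pr(|\bar V_k-\E V|\le8/k)\ge1/(2\sqrt k).
\end{equation}
Indeed, let $\sigma^2=k\Var V\le k$. If $\sigma\le4$, use Chebyshev's inequality. If $\sigma>4$, the corresponding normal probability is at least $3.8/\sigma$. The Berry-Esseen theorem with constant $1/2$ \citep{korolev} bounds the error at each endpoint by $1/\sigma$. This proves (\ref{local}).

Next we show that $\Pr(\bar V_k\le x+16/k)\ge e^{-kI(x)}/(2\sqrt k)$. If $x<\operatorname{ess\,inf}V$, then $I(x)=\infty$. If $x+8/k\ge\E V$, use (\ref{local}). Otherwise, tilt the law of $V$ by $e^{-\theta V}$, with $\theta>0$ chosen so that the mean becomes $x+8/k$. The event $x\le\bar V_k\le x+16/k$ then has tilted probability at least $1/(2\sqrt k)$. On this event, the density of the original law with respect to the tilted law is at least $(e^{\theta x}\E e^{-\theta V})^k\ge e^{-kI(x)}$.

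Finally, $\bar V_k$ is the average of the means of all subsamples of size $j$, and these lie in $[-1,1]$. If $\bar V_k\le x+16/k$, at least a fraction $1/(2k)$ of them are below $x+17/k$. By Markov's inequality, $\Pr(\bar V_k\le x+16/k)\le2k\Pr(\bar V_j<x+17/k)$.

$(ii)$ Let $\pi=\Pr(W_{mn}<x_0\mid X_1,\dots,X_m)$ and $\mathcal D=\{\pi>\beta^{\varepsilon/4}\}$. Then $\Pr(\mathcal D)\le\beta^{1-\varepsilon/4}$. Put $\mathcal E=\{W_{mn'}<x_1\}\setminus\mathcal D$. The first hypothesis, applied conditionally on the first sample, gives
\[
\Pr(\mathcal E)\le C^2\beta^{\varepsilon^2/4}\E\pi+\beta^{1+\varepsilon}\le2C^2\beta^{1+\varepsilon^2/4}.
\]
The event $\mathcal D$ is independent of $\mathbf Y=(Y_1,\dots,Y_{n'})$, so $\Pr(W_{mn'}<x_1\mid\mathbf Y)\le\beta^{1-\varepsilon/4}+\Pr(\mathcal E\mid\mathbf Y)$. The second hypothesis and $\min\{1,y^{1+\varepsilon}\}\le y$ now give
\[
\Pr(W_{m'n'}<x_2\mid\mathbf Y)\le(2C\beta^{1-\varepsilon/4})^{1+\varepsilon}+2C\Pr(\mathcal E\mid\mathbf Y).
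\]
The first term is at most $4C^2\beta^{1+\varepsilon/2}$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mono}]
We may assume $m\le n$ and pass to subsequences. Write $w,t$ and $w',t'$ for the quantiles of the two designs. We first show that, for some $c>0$, eventually
\begin{equation}\label{drop}
w'\le(1-c)w,\qquad\text{and that }w'=o(w)\text{ if }m=o(M).
\end{equation}
By Lemma~\ref{quant}(i), $w'\sim z_{1-\alpha}\sqrt{(1/m'+1/n')/3}\to0$. If $A/m\to0$, the analogous formula holds for $w$, and (\ref{drop}) follows. Otherwise we may assume that $A/m$ is bounded away from zero, and then so is $w$. For bounded $m$, this is Lemma~\ref{quant}(ii). For $m\to\infty$, compare with the level $e^{-c'm}\ge\alpha$. Lemma~\ref{quant}(i) gives $w\ge\sqrt{2c'/3}-O(c')-o(1)$, which is bounded away from zero for small fixed $c'$. This proves (\ref{drop}).

Suppose that $B\ge M^{1/8}$. Apply (\ref{grow}) with $(j,k,k')=(n,n+\lceil\eta M/2\rceil,n')$, and likewise for the first group. The hypotheses of Lemma~\ref{tails}(ii) then hold with $\varepsilon=\eta/4$, $C=4M^{3/2}$, $x_0=w$ and $x_2=w-O(1/M)$. Eventually $8C^3\beta^{\varepsilon^2/4}\le1$. Also $x_2>w'$ eventually, because $w-w'\ge0.51c/\sqrt M$. Hence $(m',n')$ is adequate.

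Suppose that $B<M^{1/8}$ and $m\ge\sqrt M$. Since $\sigma_{m'n'}\le\sigma_{mn}$, Lemma~\ref{quant} gives $t'\ge t-o(m^{-1/2})\ge(1-o(1))w>w'$.

Suppose that $B<M^{1/8}$ and $m<\sqrt M$. Then $w\ge0.51M^{-1/4}$, and Lemma~\ref{quant} gives $t'\ge\mu-O(M^{-7/16})\ge w/51-o(w)>w'$.
\end{proof}

\subsection*{B: Proof of Lemma \ref{slopes}}

We use the following facts on $(0,\infty)$. The function $L$ is increasing and concave, the latter by the classical inequality $(\sinh x/x)^3>\cosh x$. The function $x^2L'(x)=1-(x/\sinh x)^2$ increases. So does $L'+L^2=1-2L(x)/x$, whence $|L''|\le2LL'$. The function $h(x)=L(x)+xL'(x)=(x\coth x)'$ is concave, since $h'(x)=2(L(x)/x)(x/\sinh x)^2$ decreases. Lambert's continued fraction gives $L(x)\ge x/(3+x^2/5)$.

\begin{proof}
$(i)$ The expectation in (\ref{S}) is concave in $\omega$ and symmetric about $1/2$, and $g$ is the same for $(m,n)$ and $(k,k)$. Together with $0<L<1$, this gives the first assertion.

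Let $Z_\omega=\omega\xi_1+(1-\omega)\xi_2$. The derivative of the objective in (\ref{S}) has the sign of $c^2\E[Z_\omega L'(cZ_\omega)]-g$. The first term has a positive derivative in $c$ and increases from $0$ to $\E Z_\omega^{-1}=H(\omega)/(\omega(1-\omega))$. The objective tends to $1$ as $c\to\infty$. So the infimum is below $1$ exactly when $A<NH(\omega)$, and then the minimizer is unique. Smoothness follows from the implicit function theorem, and $\partial S/\partial g=1/c>0$.

$(ii)$ The sum in (\ref{cgf}) is a Riemann sum. For every real $\theta$,
\[
\frac1M\log\E_0e^{M\theta\bar m\bar nW_{mn}}\to\int_0^{\bar m}\{\ell(\theta(\bar n+y))-\ell(\theta y)\}\,dy=\theta\bar m\bar n\,\E L(\theta\bar m\xi_1+\theta\bar n\xi_2).
\]
The limit is finite and differentiable. By the G\"artner-Ellis theorem \citep[Theorem 2.3.6]{dembo}, $W_{mn}$ satisfies a large deviation principle with speed $M$ and a convex rate function $I_0$, where $I_0(0)=0$. For $x>0$, definition (\ref{S}) says that $I_0(x)>\bar A$ if and only if $x>\bar S=S(\bar m,\bar n,\bar A)$. By convexity, $I_0<\bar A$ on $(0,\bar S)$. Thus $\Pr_0(W_{mn}>x)$ is eventually below $\alpha$ for $x>\bar S$ and above $\alpha$ for $0<x<\bar S$.

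$(iii)$ \emph{Step 1: derivatives.} Let $a=\omega c\le b=(1-\omega)c$ and $Z=a\xi_1+b\xi_2$, so that $d=(b-a)/a$. At the minimizer,
\[
P=\E ZL'(Z),\qquad s=P+\E L(Z)=\E h(Z).
\]
Since $g$ is proportional to $1/N$, we have $N\partial S/\partial N=-P$. In terms of divided differences, $\partial_a(a\E L(Z))=\E L(a+b\xi_2)=\ell[a,c]$. Differentiating (\ref{S}) with $c/N$ held fixed therefore gives
\[
m\,\partial S/\partial m=\ell[a,c]-s,\qquad n\,\partial S/\partial n=\ell[b,c]-s .
\]
Adding these yields $P=2s-\ell[a,c]-\ell[b,c]$. Moreover,
\[
(1-\omega)\frac{\partial S}{\partial\omega}=\frac ba(\ell[a,c]-s)-(\ell[b,c]-s)=-Rd,\qquad R:=s-\ell[a,b].
\]
By concavity of $L$,
\[
\E L(Z)\le\E L\big(\tfrac c2+b(\xi_2-\tfrac12)\big)\le\E L\big(\tfrac c2+(b-a)(\xi_2-\tfrac12)\big)=\ell[a,b]\le L(\tfrac c2).
\]
Hence $R\le P$. Also, $R^2/P\ge2R-P=c\,\ell[a,b,c]$. It remains to prove that $R>0$ and
\begin{equation}\label{key}
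6\,\ell[a,b,c]+sRd\ge1-s^2 .
\end{equation}

\emph{Step 2: the case $a=b=x$.} Here $s$ equals $s_0(x)=2x^{-2}\int_0^xy\tanh y\,dy$, and (\ref{key}) becomes
\begin{equation}\label{bal}
\Lambda(x):=6(\log\cosh x-xL(x))\ge x^2(1-s_0^2).
\end{equation}
Put $v=\tanh x-s_0=x^{-2}\int_0^xy^2\cosh^{-2}y\,dy\ge0$. Then $xs_0'=2v$, and
\[
\Lambda'=\frac{6L(1+xL)}{\cosh^2x}>0,\qquad \big(x^2(1-s_0^2)\big)'=2x\Big(\frac1{\cosh^2x}+v^2\Big).
\]
On $[0,5/2]$ we have $\tanh(y/2)\ge y/3$, by concavity and $\tanh(5/4)>5/6$. This is equivalent to $(y^3/(3\cosh y))'\ge y^2/\cosh^2y$. Hence $v\le x/(3\cosh x)$ for $x\le5/2$. In the same range, Lambert's bound gives
\[
\frac{3L(1+xL)}{x}-1\ge\frac{x^2(60-x^2)}{(15+x^2)^2}\ge\frac{x^2}{9}\ge v^2\cosh^2x .
\]
The left side of (\ref{bal}) thus has the larger derivative, and both sides vanish at zero. This proves (\ref{bal}) for $x\le5/2$. For $x\ge5/2$,
\[
x^2(1-s_0^2)\le2x^2(1-s_0)\le4\int_0^\infty y(1-\tanh y)\,dy=\frac{\pi^2}{6}<1.67<\Lambda(5/2)\le\Lambda(x).
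\]

\emph{Step 3: the general case.} Write $a=(1-\delta)x$ and $b=(1+\delta)x$, so that $c=2x$ and $d=2\delta/(1-\delta)$. Put
\[
\rho_1=L(2x)-L(x)>0,\qquad \rho_2=s_0-L(2x),\qquad R_0=\rho_1+\rho_2=s_0-L(x).
\]
As a function of $\delta\in[-1,1]$, $s$ is even and concave, with value $L(2x)$ at $\delta=1$. Hence $\rho_2\ge0$ and $s_0-\delta\rho_2\le s\le s_0$. Since $2\rho_1=\tanh x-L(x)\ge R_0$, we have $\rho_2\le R_0/2\le s_0/2$. It follows that $s\ge(1-\delta/2)s_0$ and $R\ge s-L(x)\ge(1-\delta/2)R_0>0$. Therefore
\begin{equation}\label{two}
sRd\ge2\delta s_0R_0,\qquad s_0^2-s^2\le2\delta s_0\rho_2 .
\end{equation}

Let $(\pi_1,\pi_2,\pi_3)$ be uniform on the simplex. By the Hermite-Genocchi formula, $6\ell[a,b,c]=3\E L'(T_\delta)$, where
\[
T_\delta=a\pi_1+b\pi_2+c\pi_3=T_0+\delta x(\pi_2-\pi_1),\qquad T_0=x(1+\pi_3).
\]
Note that $T_0\ge x$, $T_\delta\le2x$ and $\E(\pi_2-\pi_1)_+=1/6$. On $[x,2x]$ we have $|L''|\le2L(2x)L'(x)\le2s_0L'(x)$. Also, $\rho_1\ge x^2L'(x)\int_x^{2x}y^{-2}dy=xL'(x)/2$. Since $L'$ decreases,
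\[
3\E L'(T_0)-3\E L'(T_\delta)\le\delta s_0\,xL'(x)\le2\delta s_0\rho_1 .
\]
Combining this with Step 2 and (\ref{two}) proves (\ref{key}):
\[
6\ell[a,b,c]\ge1-s_0^2-2\delta s_0\rho_1\ge1-s^2-2\delta s_0R_0\ge1-s^2-sRd .
\]

$(iv)$ If the supremum defining $Q(y)$ is not attained, then $Q(y)=\operatorname{ess\,inf}V$. This is the minimum of $Q$, so $q=0$ and the claim is clear.

Otherwise, let $\theta$ attain the supremum. Then $q=y/\theta$, and $Q=Q(y)$ is the mean of $V$ under the law tilted by $e^{-\theta V}$. Write $\E_\theta$ for expectation under that law. The convexity bound of \citet{hoeffding} gives
\[
y=\log\E_\theta e^{\theta(V-Q)}\le\log(\cosh\theta+Q\sinh\theta)-\theta Q=(1-Q^2)\int_0^\theta\frac{\tanh z}{1+Q\tanh z}\,dz .
\]
The integrand is at most the concave function $z/(1+Qz)$. By Jensen's inequality, the integral is at most $\theta^2/(2+Q\theta)$. Hence $2q^2/y+Qq\le1-Q^2$, and (\ref{alt}) follows from $Q\ge s\ge0$.
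\end{proof}

\begin{thebibliography}{99}

\bibitem[Azriel et al.(2012)]{azriel} Azriel, D., Mandel, M., and Rinott, Y. (2012). Optimal allocation to maximize the power of two-sample tests for binary response. \emph{Biometrika}, 99:101--113.

\bibitem[Birnbaum and Klose(1957)]{birnbaum} Birnbaum, Z. W. and Klose, O. M. (1957). Bounds for the variance of the Mann-Whitney statistic. \emph{Annals of Mathematical Statistics}, 28:933--945.

\bibitem[Brunner et al.(2018)]{brunner} Brunner, E., Konietschke, F., Bathke, A. C., and Pauly, M. (2018). Ranks and pseudo-ranks: paradoxical results of rank tests. arXiv:1802.05650.

\bibitem[B\"urkner et al.(2017)]{buerkner} B\"urkner, P.-C., Doebler, P., and Holling, H. (2017). Optimal design of the Wilcoxon-Mann-Whitney-test. \emph{Biometrical Journal}, 59:25--40. arXiv:2211.12556.

\bibitem[Chernoff and Savage(1958)]{chernoff} Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics}, 29:972--994.

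\bibitem[Dembo and Zeitouni(1998)]{dembo} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer.

\bibitem[Dette and O'Brien(2004)]{dette} Dette, H. and O'Brien, T. E. (2004). Efficient experimental design for the Behrens-Fisher problem with application to bioassay. \emph{The American Statistician}, 58:138--143.

\bibitem[Happ et al.(2019)]{happ} Happ, M., Bathke, A. C., and Brunner, E. (2019). Optimal sample size planning for the Wilcoxon-Mann-Whitney test. \emph{Statistics in Medicine}, 38:363--375.

\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Korolev and Shevtsova(2012)]{korolev} Korolev, V. and Shevtsova, I. (2012). An improvement of the Berry-Esseen inequality with applications to Poisson and mixed Poisson random sums. \emph{Scandinavian Actuarial Journal}, 2012:81--105.

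\bibitem[Mann and Whitney(1947)]{mann} Mann, H. B. and Whitney, D. R. (1947). On a test of whether one of two random variables is stochastically larger than the other. \emph{Annals of Mathematical Statistics}, 18:50--60.

\bibitem[Phaibulpanich(2026)]{phai} Phaibulpanich, A. (2026). How wrong can a rank-based sample-size calculation be? A sharp bound of 16/9 for ordinal outcomes. arXiv:2609.06575.

\bibitem[Rio(2009)]{rio} Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163.

\bibitem[Stanley(1989)]{stanley} Stanley, R. P. (1989). Log-concave and unimodal sequences in algebra, combinatorics, and geometry. \emph{Annals of the New York Academy of Sciences}, 576:500--535.

\bibitem[van Dantzig(1951)]{dantzig} van Dantzig, D. (1951). On the consistency and the power of Wilcoxon's two sample test. \emph{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen, Series A}, 54:1--8.

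\bibitem[Wilcoxon(1945)]{wilcoxon} Wilcoxon, F. (1945). Individual comparisons by ranking methods. \emph{Biometrics Bulletin}, 1:80--83.

\bibitem[Woodworth(1970)]{woodworth} Woodworth, G. G. (1970). Large deviations and Bahadur efficiency of linear rank statistics. \emph{Annals of Mathematical Statistics}, 41:251--283.

\bibitem[Zaitsev(1987)]{zaitsev} Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probability Theory and Related Fields}, 74:535--566.

\end{thebibliography}

\end{document}
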